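# On typical and worst-case convergence rates of a strongly convergent projected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bello Cruz and de Oliveira modified the projected gradient method so that it converges strongly to the solution nearest to the starting point. We ask how fast their method converges from a *typical* starting point, and we answer for strongly convex quadratics in the plane with stepsize $1/L$. The distance from the best of $k$ iterates to the solution has exact order $1/k$ in the worst case. Its typical value is $k^{-2+o(1)}$, and this exponent is bounded from both sides. For well-conditioned quadratics the result holds for almost every starting point outside a few thin cones, although the worst-case points are dense there. For every condition number greater than one that is not a power of two, it holds on a set of positive measure. The proof shows that the angle between the two cuts of the method follows a perturbed doubling map.

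**Keywords:** Armijo line search; Haugazeau's method; Level method; Rate of convergence; Symbolic dynamics.

**Mathematics Subject Classification (2020):** 90C25, 65K05, 37N40.

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $\mathcal H$, let $f$ be convex and differentiable, and suppose that the problem
$$\min f(x)\quad\text{s.t.}\quad x\in C \tag{1}$$
has a solution. When $\nabla f$ is uniformly continuous on bounded sets, the following method of Bello Cruz and de Oliveira [5] converges in norm to the solution nearest to $x^0$. Its parameters are $\theta,\delta\in(0,1)$ and stepsizes $\beta_k$ in a compact subset of $(0,\infty)$.

> **Algorithm A2**
>
> **Initialization:** Choose $x^0\in C$ and put $f^{lev}_{-1}=\infty$.
>
> **Line search:** Let $d^k=P_C(x^k-\beta_k\nabla f(x^k))-x^k$, and stop if $d^k=0$. Let $\alpha_k$ be the first of $1,\theta,\theta^2,\dots$ with $f(x^k+\alpha_kd^k)\le f(x^k)+\delta\alpha_k\langle\nabla f(x^k),d^k\rangle$. Put $f^{lev}_k=\min\{f^{lev}_{k-1},f(x^k+\alpha_kd^k)\}$.
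>
> **Projection:** Let $x^{k+1}=P_{C\cap H_k\cap W_k}(x^0)$, where
> $$H_k=\{x: f(x^k)+\langle\nabla f(x^k),x-x^k\rangle\le f_k^{lev}\},\qquad W_k=\{x:\langle x-x^k,x^0-x^k\rangle\le0\}.$$

The projection step goes back to Haugazeau [6]; see also [3, 11]. No rate is given in [5], but worst-case rates are known for related methods. Beck and Sabach [4] obtain $O(1/\sqrt k)$ in function values. Under an error bound, Pang [10] proves that Haugazeau's method approaches the squared distance from $x^0$ to the solution set at the rate $O(1/k)$. He also gives a simple example in which this rate occurs.

These results do not say what happens when $x^0$ is chosen at random. One might expect either the worst-case rate or the linear rate of the unmodified gradient method. We study the question for
$$\mathcal H=C=\mathbb R^2,\qquad f(x)=\tfrac12(\mu x_1^2+x_2^2),\quad 0<\mu<1,\qquad \beta_k=1,\quad \delta\le\tfrac12. \tag{2}$$
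The stepsize is the reciprocal of the Lipschitz constant of $\nabla f$, and the gradient method contracts by the factor $1-\mu$. For Algorithm A2, the worst-case order of $\min_{j\le k}\|x^j\|$ is $1/k$ (Theorem 3.1). Our main result, Theorem 4.1, shows that typical starting points satisfy instead
$$\min_{j\le k}\|x^j\|=k^{-2+o(1)},\qquad \sup_{j\ge k}\|x^j\|=k^{-1+o(1)}.$$
For $\mu$ close to $1$, this holds for almost every $x^0$ outside thin cones around the axes and the diagonals. For every $\mu\notin\{\frac12,\frac14,\frac18,\dots\}$, it holds on a set of directions with density one at the second axis. We know of no earlier determination of an almost-everywhere rate for a deterministic method of Haugazeau type.

Most steps of the method are Newton steps for the equation $f=f^{lev}_k$ on the line $\partial W_k$, which does not cross the level set. Newton's method for a quadratic without real roots doubles an angle [12]. Thus the iterates move chaotically, and most of the progress comes from rare steps in which the two cuts are almost parallel.

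Related instabilities have been found for Polyak's stepsize by Orabona and D'Orazio [9], with an underestimated optimal value, and by He et al. [7], along worst-case orbits. Leite, Saldanha and Tomei [8] used sign sequences to describe a thin set of slow orbits of the QR iteration. Our proof combines the invariant cone technique of hyperbolic dynamics with a counting argument modeled on Barron's coding inequality [2].

Section 2 introduces coordinates and basic estimates. Sections 3 and 4 treat the worst-case and typical rates, and Section 5 discusses the scope of the results.

We write $u\lesssim v$ if $u$ is at most a constant times $v$, and $u\asymp v$ if $u\lesssim v\lesssim u$. When a single step is discussed, we omit the index $k$ and use a prime for the index $k+1$.

## 2 Preliminaries

Assume (2), and put $\varepsilon=1-\mu$ and $A=\operatorname{diag}(\mu,1)$. Since $\delta\le1/2$, the line search accepts its first trial point $(\varepsilon x^k_1,0)$. Identify $\mathbb R^2$ with $\mathbb C$ and write
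$$y^k=A^{1/2}x^k=R_ke^{i\vartheta_k}.$$
The method commutes with dilations and with reflections in the axes, so we take $y^0=e^{it}/\mu$ with $t\in[0,\pi/2]$. Then $f^{lev}_k=r_k^2/2$, where
$$r_k=\varepsilon\min_{j\le k}|y_1^j|. \tag{3}$$
Put $q_k=r_k^2/R_k^2$ and $E_k=\|x^0\|^2-\|x^0-x^k\|^2$. For $k\ge1$, let $\chi_k$ be the argument of $A^{-1}(y^0-y^k)$ nearest to $t$, and define
$$\psi_k=\vartheta_k-\chi_k,\quad h_k+is_k=R_ke^{i\psi_k},\quad \omega_k=\chi_{k+1}-\chi_k,\quad p_k=\frac{R_k^2}{h_k},\quad \rho_k=\frac{r_k}{h_k}.$$
In the variable $y$, the two cuts are
$$H_k=\{\langle e^{i\vartheta_k},y\rangle\le R_k(1+q_k)/2\},\qquad W_k=\{\langle e^{i\chi_k},y\rangle\le h_k\}. \tag{4}$$
Thus $\psi_k$ is the angle between their normals. Step $k$ is called *direct* if $x^{k+1}=P_{H_k}(x^0)$, and *sliding* otherwise.

The next lemma uses only the bounds $0\le r_k\le\varepsilon R_k$ on the levels, and its constants depend only on a lower bound for $\mu$. The estimate $E_k\lesssim1/k$ follows the argument of [10].

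**Lemma 2.1.** *For $k\ge1$ we have $h_k>0$, so we may take $|\psi_k|<\pi/2$. Moreover:*

**(i)** *$\omega_k$ lies between $0$ and $\psi_k$, $R_{k+1}\ge R_k/2$, and $h_{k+1}\ge\min\{h_k,R_k/2\}$.*

**(ii)** *$\min_{j<k}R_j\le2h_k$ and $E_k\asymp h_k\asymp\min_{j\le k}R_j$.*

**(iii)** *$R_k^2\lesssim\|x^{k+1}-x^k\|^2\le E_k-E_{k+1}$, and the last inequality is an equality for sliding steps.*

**(iv)** *$E_k\lesssim1/k$, $p_k\lesssim1$, and $\sum_{j=1}^kp_j\lesssim1+\log(E_1/E_k)$.*

*Proof.* Step $0$ is direct, so $h_1\ge R_0/2$. Suppose that $h>0$. Since $x^k=P_{W_k}(x^0)\notin H_k$, the optimality conditions give $e^{i\chi'}=ue^{i\chi}+ve^{i\vartheta}$ with $u\ge0$ and $v>0$. In a sliding step, $u>0$ and both constraints are active. By complementarity,
$$h'=uh+vR(1+q)/2.$$
As $u+v\ge1$ and $y'\in\partial H_k$, we obtain (i), the positivity of $h'$, and the first part of (ii).

We have
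$$E_k=2|A^{-1}(y^0-y^k)|\,h_k+\|x^k\|^2,\qquad \|x^0-x^1\|\le\|x^0-x^k\|\le\|x^0\|.$$
Hence $h_k\lesssim E_k\le E_j\le2\|x^0\|\|x^j\|$ for $j\le k$, which completes (ii). Next, (4) gives $|y'-y|\ge(1-\varepsilon^2)R/2$, while
$$E_k-E_{k+1}=\|x^{k+1}-x^k\|^2+2\langle x^k-x^{k+1},x^0-x^k\rangle.$$
This proves (iii). Finally, $E_k-E_{k+1}\gtrsim E_k^2$ and $p_k\lesssim1-E_{k+1}/E_k$, which give (iv). ∎

In particular, the method never stops. Both cuts contain $0$ in their interiors, so each iterate is continuous in $t$. It is also semialgebraic in $(\cos t,\sin t)$, hence smooth outside a finite set. With $G(t)=\arg(A^{-1}e^{it})$, we have $\chi_k=G(t)+O(R_k)$, and therefore $|\omega_k|\lesssim\sqrt{E_k}$.

Let $b_k=1$ if $\psi_k\ge0$, and $b_k=-1$ otherwise. In a sliding step, $\psi\ne0$ and $y'=(h+i\tilde s)e^{i\chi}$, where (4) gives
$$\tilde s=\frac{s^2-h^2+r^2}{2s}. \tag{5}$$
Writing $h+i\tilde s=R'e^{i\tilde\psi}$, we get
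$$R'e^{i\tilde\psi}=\frac{R}{2|\sin\psi|}\,e^{i(2\psi-b\pi/2)}\,(1-qe^{-2i\psi}),\qquad \psi'=\tilde\psi-\omega. \tag{6}$$
In a direct step, $y^0-y'$ is a multiple of $Ay$. With $X_k=y_1^k/y_1^0$ and $Y_k=y^k_2/y_2^0$ for $0<t<\pi/2$, we then have
$$\omega=\psi,\qquad h'=R(1+q)/2,\qquad (1-X')Y=\mu(1-Y')X. \tag{7}$$

We close this section with a standard fact about strings.

**Lemma 2.2.** *The fraction of sign sequences of length $T$ that avoid a given string of length $m$ is at most $(3/4)^{\lfloor T/2^{m+1}\rfloor}$.*

*Proof.* For independent fair signs, let $Z$ count the occurrences that start in the first $2^m$ positions. Then $\mathbb EZ=1$ and $\mathbb EZ^2\le2+2\sum_{d\ge1}2^{-d}=4$, so $\Pr(Z>0)\ge1/4$. Apply this to disjoint windows of length $2^{m+1}$. ∎

## 3 Worst-Case Rate of the Method

Fix $a\in(0,\pi/6)$ with $\cos2a-\varepsilon^2\ge\sqrt3\sin2a$. For $\varepsilon\le1/2$ we take $a$ to be an absolute constant. A starting point is *slow* if, for all large $k$, step $k$ is sliding and $a\le|\psi_k|\le\pi/3$.

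**Lemma 3.1.** *Let $J$ be a compact interval of parameters on which $|\omega_j|<a$ for all $j\ge k$. If $|\psi_k|$ takes on $J$ a value at most $a$ and a value at least $\pi/3$, then $J$ contains the parameter of a slow point.*

*Proof.* Choose a subinterval on which $a\le|\psi_k|\le\pi/3$, with these two values attained at its ends. On it, $\psi_k$ has constant sign, and step $k$ is sliding by (7). Formula (5) reads
$$\tan\tilde\psi=\frac{q-\cos2\psi}{\sin2\psi}.$$
Thus any sliding step with $|\psi|\le a$ reverses the sign of $\psi$ and gives $|\psi'|\ge|\tilde\psi|\ge\pi/3$. If $|\psi|=\pi/3$, then $b\tilde\psi\ge\pi/6$, so the sign is preserved. Hence $\psi_{k+1}$ has a zero on the subinterval, and the hypothesis holds there for $k+1$. Any point in the resulting nested intervals is slow. ∎

**Theorem 3.1.** *Let $0<\mu<1$. Every starting point satisfies $\min_{j\le k}\|x^j\|=O(1/k)$. Slow points exist, and each of them satisfies $\|x^k\|\asymp1/k$ and $\sum_k\|x^{k+1}-x^k\|=\infty$.*

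*Proof.* The first claim is in Lemma 2.1. For a slow point, that lemma gives $R_k\asymp E_k\asymp E_{k+1}$ and $E_k-E_{k+1}=\|x^{k+1}-x^k\|^2\asymp E_k^2$ for large $k$. This proves the last claim.

For $t=0$, all steps are direct, $\psi_k=0$, and $X_k=((1+\varepsilon^2)/2)^k$. Note that $(1+\varepsilon^2)/2<1/(1+\mu)$. Choose $K$ large and then $t_0>0$ small. By continuity and the bound $R_k\lesssim\sqrt{E_K}$ for $k\ge K$, the following statements hold on $[0,t_0]$:

- the first $K$ steps are direct, and $X_k>0$ for $k\le K$;
- $X_k<1/(1+\mu)$ for all $k\ge1$;
- $|\chi_k|<a$ and $|\omega_k|<a$ for all $k\ge K$.

If $|\psi_k|$ reaches $a$ on $[0,t_0]$ for some $k\ge K$, then $|\psi_{k+1}|$ reaches $\pi/3$, and Lemma 3.1 applies.

Otherwise $|\psi_k|<a$ for all $k\ge K$. Then all steps are direct and all $X_k$ are positive. Fix $t\in(0,t_0]$. By (7),
$$Y\ge X\ \Longrightarrow\ Y'\le(X'-\varepsilon)/\mu<\mu X',\qquad\quad Y\le\mu X\ \Longrightarrow\ Y'\ge X'.$$
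Since $X_0=Y_0$, we get $Y_k\le(X_k-\varepsilon)/\mu$ for every odd $k$. This contradicts $y^k\to0$. ∎

## 4 Typical Rate of the Method

### 4.1 Some Comments on the Setting

We treat two settings together.

**(A)** The parameter $t$ ranges over a fixed compact subinterval $I$ of $(0,\pi/4)$ or $(\pi/4,\pi/2)$, and $\varepsilon$ is small.

**(B)** The number $\mu\notin\{\frac12,\frac14,\dots\}$ is fixed, and $I=[\pi/2-\tau,\pi/2)$ with $\tau$ small.

We choose first a small $\sigma>0$, then a large index $k_0$, and finally $\varepsilon\le\sigma$ in (A) or $\tau\le\sigma$ in (B). Unless stated otherwise, implied constants depend only on $I$ in (A) and only on $\mu$ in (B). In particular, they do not depend on $\sigma$ or $k_0$. By Lemma 2.1, we may assume that $R_k\le\sigma$ for $k\ge k_0$.

Until the last step of the proof of Theorem 4.1, we replace (3) by
$$r_k=\min_{j\le k}\min\{\varepsilon|y^j_1|,\ \sigma R_j\}. \tag{8}$$
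This changes nothing in (A), and we will show that it changes nothing for most $t$ in (B). Section 2 still applies, and $r_k\le r_{k-1}\le2\min\{\varepsilon,\sigma\}h_k$.

For small $(h,s)$, the implicit function theorem solves $\chi=\arg A^{-1}(y^0-(h+is)e^{i\chi})$ in the form $\chi=G(t)-F(h,s,t)$. The function $F$ is smooth, also in $\varepsilon$. At $h=s=0$ we have $F=0$, $F_s=\mu\dot G\cos(G-t)$ and $F_h=\mu\dot G\sin(G-t)$, where a dot denotes $d/dt$. Moreover, $\dot G(\pi/2)=1/\mu$, and $F=\arcsin s$ when $\varepsilon=0$. Hence, for $R\le2\sigma$,
$$F_s=1+O(\sigma),\qquad F_h=O(\sigma),\qquad F_t=O(\varepsilon R). \tag{9}$$
For $k\ge k_0$ we also have $\mu|A^{-1}(y^0-y)|=1+O(\sigma)$ and $\mu\|x\|^2=R^2-\varepsilon y_2^2=R^2+O(\sigma h)$. Therefore
$$\mu E=(1+O(\sigma))\,h\,(2+p). \tag{10}$$

Put $\psi_*=\pi/2-G(t)$. This angle is nonnegative and bounded away from $\pi/2$, and it is $O(\sigma)$ in (B). Since $y_1=R\sin(\psi_*+F-\psi)$ and $\rho\le2\varepsilon$, we have
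$$\rho_k/\varepsilon\lesssim|\psi_k-\psi_*|+R_k\qquad(k\ge k_0). \tag{11}$$
Call $k>k_0$ a *record* if $r_k<r_{k-1}$. At a record, either $R_k\le2h_k$ or $|y_1^k|\le2h_k$. The same formula for $y_1$ then gives
$$\cos\psi_k\gtrsim1,\qquad\text{and}\qquad|\psi_k-\psi_*|\lesssim\rho_k/\varepsilon+R_k\ \text{ if }r_k=\varepsilon|y_1^k|. \tag{12}$$
Let $k^*$ be the last record up to time $k$, with $k^*=k_0$ if there is none. The influence of the level will be measured by
$$\ell_k=\rho_k^2+\sqrt\sigma\,\rho_k\,(3/4)^{k-k^*},\qquad L_N=\sum_{k_0\le k<N}\ell_k.$$

### 4.2 Dependence on the Starting Point

Outside a finite set of parameters, define
$$\lambda_k=\frac{\dot R_k}{R_k},\qquad \xi_k=\dot\psi_k-\frac{s_k\lambda_k}{3},\qquad \Lambda_k=\frac{E_k|\lambda_k|}{R_k|\xi_k|},\qquad V_k=|\xi_k|\sqrt{R_kh_k}.$$
The quantity $\xi_k$ is the component of the derivative that sliding steps double. A bound on $\Lambda_k$ is our cone condition.

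**Lemma 4.1.** *The parameters can be chosen so that $\xi_{k_0}$ has constant sign on $I$, $\Lambda_{k_0}\le1$, $V_{k_0}\ge\varepsilon/\sigma$, and $|\dot r_{k_0}|\lesssim\varepsilon$.*

*Proof.* Fix $k_0$, and let $\varepsilon\to0$ in (A) or $\tau\to0$ in (B). For $k\le k_0$, uniformly on $I$, we have $r_k\to0$ and $y^k-2^{-k}y^0\to0$. These steps are direct, because in the limit $P_{H_k}(x^0)$ is interior to $W_k$. The derivatives $\dot Y_k$ remain bounded, and they tend to zero in (A).

Define $u_k$ by $\mu X_k/Y_k=1-\varepsilon u_k$. Then (7) becomes
$$u_0=1,\qquad u_k=1-\mu(Y_k^{-1}-1)u_{k-1}.$$
So $\dot u_k$ and $\dot X_k$ are also bounded, and they tend to zero in (A). Since $r_k=(\varepsilon/\mu)\cos t\,\min_{j\le k}|X_j|$ and the minimum is at most $1$, the bound on $\dot r_{k_0}$ follows.

Let $\bar u_k$ be the limit of $u_k$, and put $\Pi_k=(-\mu)^k\prod_{j=1}^k(2^j-1)$, with $\mu=1$ in (A). Solving the recursion and using Euler's identity [1, Cor. 2.2], we find
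$$\frac{\bar u_k}{\Pi_k}=\sum_{j=0}^k\frac1{\Pi_j}\ \longrightarrow\ \prod_{j\ge1}\Bigl(1-\frac{1}{2^j\mu}\Bigr)\ne0\qquad(k\to\infty).$$
Hence $2^{-k}|\bar u_k-\bar u_{k-1}|\to\infty$.

We have $\psi_k=\vartheta_k-\vartheta_{k-1}$ and $\cot\vartheta_k=(X_k/Y_k)\cot t$, so
$$\sin\psi_k=(\varepsilon/\mu)(u_k-u_{k-1})\cot t\,\sin\vartheta_k\sin\vartheta_{k-1}.$$
In both settings this yields
$$\psi_k\to0,\qquad \dot\psi_k=(\varepsilon/\mu)(\bar u_k-\bar u_{k-1})\cos2t+o(\varepsilon).$$
Differentiating $R'\cos\psi'=R(1+q)/2$ and using $\lambda_0=0$ gives $\lambda_k=o(\varepsilon)$. As $|\cos2t|\gtrsim1$ on $I$, a large $k_0$ has the required properties. ∎

**Proposition 4.1.** *Let $c_0\ge1$ bound $E_k/h_k$ and $p_k$. For $k\ge k_0$ the following hold.*

**(i)** *$\Lambda+p\le5c_0$, $V'\ge\frac43V$, and $V'\gtrsim V/\sqrt{\sigma+|\psi|}$.*

**(ii)** *In a sliding step, $\xi'/\xi\ge1.9$ and $\xi'/\xi\ge2-O(p+p'+\ell)$.*

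**(iii)** *In a direct step, $-\xi'/\xi\ge1/(2p')$ and $E'\le\frac45E$.*

*Proof.* We use induction, starting from Lemma 4.1. Assume the claims for earlier steps, and $\Lambda+p\le5c_0$ at time $k$. Then $V\ge\varepsilon$, so
$$|\lambda|\cos\psi\lesssim|\xi|,\qquad|\dot\psi|\le(1+O(p))|\xi|,\qquad\varepsilon\le R|\xi|. \tag{13}$$
We will often use $R=p\cos\psi$. Since $\dot s=s\lambda+h\dot\psi$ and $\dot h=h\lambda-s\dot\psi$, (9) gives the total derivative
$$\dot F=s\lambda+O(\sigma R|\lambda|+R|\dot\psi|+\varepsilon R). \tag{14}$$
The same formula holds at time $k+1$.

We first estimate $\dot r=\dot r_j$, where $j=k^*$. If $j=k_0$, then $|\dot r_j|\lesssim\sigma V_j$ by Lemma 4.1. Otherwise, (12)–(14) give
$$V_j\asymp R_j|\xi_j|,\qquad |\lambda_j|\lesssim|\xi_j|,\qquad |\dot\vartheta_j|\lesssim1+|\xi_j|.$$
If $r_j=\sigma R_j$, then again $|\dot r_j|\lesssim\sigma V_j$. If $r_j=\varepsilon|y_1^j|$, then $|\dot r_j|\lesssim\varepsilon R_j(1+|\xi_j|)\lesssim(\sigma+\varepsilon)V_j$. In (A) this is $O(\sigma V_j)$. In (B) it is only $O(V_j)$, but then $|\psi_j|\lesssim\sigma$ by (12), and so $V_{j+1}\gtrsim V_j/\sqrt\sigma$ if $j<k$. In every case,
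$$|\dot r|\lesssim V,\qquad \rho|\dot r\sin\psi|\lesssim\ell V.$$
Since $\dot q=2r\dot r/R^2-2q\lambda$, we also have
$$|\dot q|\lesssim(\rho^2+\rho|\dot r|/V)\,|\xi|\cos\psi.$$

The logarithmic derivative of the last factor in (6) is $(2iq\dot\psi-\dot q)/(e^{2i\psi}-q)$. Its imaginary part is $O(q|\dot\psi|+|\dot q\sin2\psi|)$. As $\omega=F-F'$, every sliding step satisfies
$$\lambda'=\lambda-\dot\psi\cot\psi+O(\sigma\cos\psi)\xi,\qquad \dot\psi'=2\dot\psi+\dot F'-\dot F+O(\ell\cos^2\psi)\xi. \tag{15}$$
By (13), we can fix $\eta\in(0,\pi/12)$, independent of $\sigma$, such that a sliding step with $|\psi|<\eta$ has $-\lambda'/(\xi\cot\psi)\in[\frac12,\frac32]$. There are three cases.

**Case 1: a sliding step with $|\psi|\ge\eta$.** Here $R'\asymp R$, $s'=\tilde s+O(R^2)=s/2+O(h)$, and $\lambda'=\lambda+O(\cos\psi)\xi$. Thus $s'\lambda'=s\lambda/2+O(R)\xi$. Insert (14) into (15) and absorb the term $O(R'|\dot\psi'|)$. With $\Delta=\sigma p+R+\ell\cos^2\psi=O(\sigma)$, this gives
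$$\dot\psi'=2\dot\psi-s\lambda/2+O(\Delta)\xi,\qquad\text{hence}\qquad\xi'=(2+O(\Delta))\xi.$$
This proves (ii). Using (6), (13), (15) and $E'\le E\le c_0h$, we obtain
$$\Lambda'\le\Lambda|\sin\psi|+c_0\cos^2\psi+O(\sigma p+R+\sigma\cos^2\psi).$$
Note that $R=R^{1/3}p^{2/3}(\cos^2\psi)^{1/3}\le\sigma^{1/3}(p+\cos^2\psi)$. If $\cos\psi\le1/2$, then $h'\ge h$ and (6) give $p'\le p/2$. If $\cos\psi>1/2$, then $p'=O(\sigma)$. In either event, for small $\sigma$,
$$\Lambda'+p'\le\Lambda(1-\tfrac12\cos^2\psi)+(c_0+1)\cos^2\psi+p\le5c_0.$$
The last inequality uses $\Lambda\le5c_0-p$ and $5c_0-p\ge2(c_0+1)$.

**Case 2: a sliding step with $|\psi|<\eta$.** Now $R'\ge R$ and $|\psi'|\ge|\tilde\psi|\ge\pi/4$, and the sign of $\psi$ is reversed. Hence $s'\lambda'$ has the sign of $\xi$, and $|s'\lambda'|\ge R'|\lambda'|/2$. From (14) and (15),
$$\xi'=(2+O(R'+\ell))\xi+(\tfrac23+O(\sigma))s'\lambda',$$
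which proves (ii). Since $\cos\psi'\le\cos\tilde\psi\le|\sin2\psi|/(1-q)$, we also get $\Lambda'\le c_0\cos\psi'\,|\lambda'/\xi'|\le2c_0$.

In Cases 1 and 2, Lemma 2.1(i) and (6) give
$$R'h'\ge\frac{(1-q)Rh}{2\max\{|\sin\psi|,|\sin2\psi|\}}.$$
Together with $\xi'/\xi\ge1.9$, this proves both bounds on $V'$.

**Case 3: a direct step.** Here $\psi=F-F'=O(\sigma)$ and $h'=R(1+q)/2$. Hence $\dot\psi=(1+O(\sigma))\xi$, $\dot F=O(\sigma)\xi$, and $\dot h'=O(h')\xi$. Applying (9) to $F'=F-\psi$ and to its derivative, we find
$$\psi=-(1+O(\sigma))s'+O(R),\qquad\dot s'=-(1+O(\sigma))\xi. \tag{16}$$
The condition $y'\in W_k$ reads
$$R(1-q)/2+s'\tan\psi\ge0. \tag{17}$$
It follows that $s'^2\le(1+O(\sigma))h'$, so $p'\le1+O(\sigma)$. By (10), $E'/E\le3/4+O(\sigma)$. Moreover,
$$\dot\psi'=\frac{h'\dot s'-s'\dot h'}{R'^2}=-(1+O(\sigma))\frac{\xi}{p'},\qquad R'|\lambda'|\le|\dot s'|+|\dot h'|\le(1+O(\sigma))|\xi|.$$
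Therefore
$$-\frac{\xi'}{\xi}\ge\frac{1-O(\sigma)}{p'}-\frac{1+O(\sigma)}3\ge\frac1{2p'},$$
which proves (iii). The same bounds give $\Lambda'\le3c_0$. Finally, $h\le R\le2h'$ yields $V'/V\ge1/(4\sqrt{p'R'})\gtrsim\sigma^{-1/2}$. This completes the induction. ∎

The *itinerary* $w_N(t)$ consists of the signs $b_{k_0},\dots,b_N$ and the types, direct or sliding, of steps $k_0,\dots,N-1$.

**Lemma 4.2.** *The parameters with a given itinerary $w_N$ form an interval, on which $\xi_N$ has constant sign and $\int|\xi_N|\,dt\le8$.*

*Proof.* Suppose that $\xi_k$ has constant sign on an interval. Near a zero of $\psi_k$ we have $\dot\psi_k=(1+O(\sigma))\xi_k$. Thus all zeros are crossed in the same direction, and fixing $b_k$ selects a subinterval.

Step $k$ is direct exactly when the continuous function $\langle P_{H_k}(x^0)-x^k,x^k-x^0\rangle$ is nonnegative. Near one of its zeros, it has the sign of the left side of (17), computed for the point $P_{H_k}(x^0)$. The relations (16) hold for that point, and $\psi^2\asymp R$ there. Hence the left side of (17) has derivative $-(2+O(\sqrt\sigma))\psi\xi$, which has constant sign on our subinterval. So fixing the type of step $k$ again selects an interval. On it, $\xi_{k+1}$ has constant sign by Proposition 4.1. The first two claims follow by induction.

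Finally, $\psi_N-s_N/3$ takes values in $[-2,2]$, and its derivative is $\xi_N-h_N\dot\psi_N/3=(1+O(\sigma))\xi_N$. ∎

### 4.3 Convergence Analysis

Write $n=n(N)=\lceil\log(1/E_N)\rceil$. Then $N\lesssim e^n$, and Proposition 4.1(iii) shows that $w_N$ contains $O(n)$ direct steps.

A *weight* is a nonnegative summable function $P$ on the set of all finite itineraries. By Lemma 4.2,
$$B_P(t)=\sum_NP(w_N(t))\,|\xi_N(t)|$$
is integrable on $I$. Let $n_0$ be a large threshold, which may depend on every parameter except $t$. Multiply the estimates of Proposition 4.1 and use Lemma 2.1(iv). Whenever $n\ge n_0$ and $\log B_P(t)\lesssim n$, we obtain
$$\log P(w_N)+N\log2+\sum_{\substack{k_0\le k<N\\ k\text{ direct}}}\log\frac1{p_{k+1}}\ \lesssim\ n+L_N. \tag{18}$$
The sum is at least $-O(n)$, so it may be dropped. In words, no weight can give a typical itinerary much more mass than $2^{-N}$.

We construct two weights $P_1$ and $P_2$ in Lemmas 4.4 and 4.5. Neither depends on $t$. Put $B=B_{P_1+P_2}$, and call $N$ *large for $t$* if $n\ge n_0$ and $\log B(t)\le10n$. For almost every $t$, all but finitely many $N$ are large.

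The *value* of a sign string $(b_0,\dots,b_{m-1})$ is $\frac\pi4\sum_{j<m}2^{-j}b_j$. These values are the midpoints of $2^m$ equal subintervals of $[-\pi/2,\pi/2]$.

**Lemma 4.3.** *Let $k\ge k_0$, and suppose that steps $k,\dots,k+m-1$ are sliding.*

**(i)** *The value of $(b_k,\dots,b_{k+m-1})$ differs from $\psi_k$ by $O(2^{-m}+\sqrt{E_k}+\max_{k\le j<k+m}\rho_j^2)$.*

**(ii)** *If these $m$ signs are equal, then $R_k\gtrsim2^mE_{k+m-1}$.*

*Proof.* By (6), $\psi'=2\psi-b\pi/2+O(\rho^2+\sqrt E)$. Solving backwards gives (i). If a sliding step preserves the sign, then $b\tilde\psi\ge b\psi'\ge0$. By (5) and $\rho\le2\sigma$, this forces $|s|\ge h/2$ and $|s'|\le|\tilde s|\le|s|/2$. Iteration gives (ii). ∎

**Lemma 4.4.** *If $N$ is large, then*
$$\sum_{k_0\le k<N}\bigl(\sqrt{E_k}+\rho_k/\varepsilon\bigr)\lesssim n^2,\qquad L_N\lesssim\sqrt\sigma\,n^2,\qquad E_N\lesssim\frac{\log^4N}{N^2}. \tag{19}$$

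*Proof.* Fix a large constant $c_1$. A *pattern of order $n$* specifies:

- a final time $N\le e^{2n}$;
- the set of direct steps, of size at most $c_1n$;
- at most $c_1n$ disjoint time intervals $J_i\subset[k_0,N)$, each with a string of length $m_i\le n$ that must not occur in it.

There are $e^{O(n^2)}$ patterns of order $n$. Give each one mass $e^{-c_2n^2}$, with $c_2$ large, and spread this mass evenly over the itineraries that obey it. The sum of these masses is a weight $P_1$. By Lemma 2.2 and (18), every pattern of order $n(N)$ obeyed by $w_N(t)$ satisfies
$$\sum_i|J_i|\,2^{-m_i}\lesssim n^2+L_N. \tag{20}$$

Remove the direct steps from $[k_0,N)$. Split the remaining times into $O(n)$ intervals on which each of the monotone sequences $E_k$ and $\max\{r_k/\varepsilon,E_N^2\}$ varies by a factor of at most $2$. On each interval, $\gamma_k=\sqrt{E_k}+\rho_k/\varepsilon$ varies by a bounded factor. We claim that the interval avoids a string with $2^{-m}\asymp\gamma_k$.

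Let $M$ be a large constant. Suppose first that $\rho/\varepsilon\le M\sqrt E$ at the start of the interval. Take a constant string for which $2^m\sqrt E$ is a sufficiently large constant. It cannot occur, by Lemma 4.3(ii) and $R\lesssim\sqrt E$.

Otherwise, let $2^{-m}$ be a small constant multiple of $\rho/\varepsilon$, and take the string whose value is nearest to $\psi_*$. If it occurred, (11) and Lemma 4.3(i) would give
$$\rho/\varepsilon\lesssim2^{-m}+\sqrt E+\sigma\rho,$$
which is impossible. This proves the claim. In both cases $2^m\lesssim e^{n/2}$, so $m\le n$.

Each direct step has $\gamma_k=O(1)$. Hence (20) gives $\sum\gamma_k\lesssim n^2+L_N$. On the other hand, $L_N\lesssim\sqrt\sigma\sum\gamma_k$. For small $\sigma$, the first two bounds in (19) follow. In particular $N\sqrt{E_N}\lesssim n^2$. Either $E_N\le N^{-2}$ or $n\le2\log N+1$, so the third bound follows as well. ∎

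**Lemma 4.5.** *If $N$ is large, then $n\le2\log N+O\bigl(\sqrt{n\log n+L_N}\bigr)$.*

*Proof.* Divide the times from $k_0$ onward into *blocks*. A *direct block* starts at $k+1$ when step $k$ is direct. An *ordinary block* starts at $k_0$, and at $k+1$ whenever step $k$ is sliding and changes the sign.

By (6), we have $|\psi_k|>\pi/3$, and hence $h_{k+1}\ge h_k$, at every time of a block except possibly the last two. So $E$ changes by a bounded factor between the time preceding a block and any time in it. By Lemma 4.3(ii), all blocks are finite. We may therefore assume that $N$ ends a block: passing to the end of the last complete block changes $n$ by $O(1)$, which does not affect (18) or (19).

Consider a block of length $g$, with first time $j$ and last time $z$. Step $z$ is direct or changes the sign, so $|\psi_z|\le\pi/4+O(\sigma)$ and $R_z\lesssim E_z$. By Lemma 2.1(i), $R_k\lesssim2^{z-k}E_z$ on the block. Using also Lemma 2.1(iii), we obtain
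$$p_j\lesssim\min\{1,4^gE_z\},\qquad \log\frac{E_{j-1}}{E_z}\lesssim\begin{cases}\min\{1,4^gE_z\}&\text{for an ordinary block with }j>k_0,\\ 1&\text{for a direct block.}\end{cases} \tag{21}$$

We may assume that $n>2\log N$. Put $U=Ne^{n/2}$ and $\Gamma=\sqrt U/N$, so that
$$4\log\Gamma=n-2\log N.$$
To define $P_2$, fix $N$, $n$, and a nondecreasing list of at most $c_1n+1$ powers of $4$ in $[1,e^n]$. There are $e^{O(n)}$ such lists. Choose the first sign by a fair coin, and then generate blocks successively. After $i$ direct blocks, let $v$ be entry $i+1$ of the list, or its last entry if the list is exhausted. Choose the next block with probability proportional to
$$\begin{aligned}&2^{-g}\bigl(1+\Gamma\min\{1,4^g/U\}\bigr)&&\text{for an ordinary block of length }g,\\ &n^{-2}\,2^{-g}\min\{1,4^g/v\}\bigl(1+\Gamma\,\mathbf 1_{v\ge U}\bigr)&&\text{for a direct block of length }g\text{ and either sign.}\end{aligned}$$
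Since $\sum_g2^{-g}\min\{1,4^g/v\}\lesssim v^{-1/2}$, the normalizing constant is $1+O(N^{-1}+n^{-2}v^{-1/2})$. The probabilities of the block sequences that end exactly at time $N$ sum to at most $1$. Multiply them by $e^{-c_3n}$, with $c_3$ large, and sum over lists, over $N<e^{n/2}$ and over $n$. This defines a weight $P_2$.

For the actual trajectory, use the list of values of $1/E_z$ at the ends of the direct blocks, followed by $1/E_N$, each rounded down to a power of $4$. Then $v\gtrsim1/E_z$ for every block. By (19), the product of the normalizing constants is bounded. Using (21) and the inequality $1+\Gamma x\ge\Gamma^x$ on $[0,1]$, we get
$$\log P_2(w_N)+N\log2+\sum_{k\text{ direct}}\log\frac1{p_{k+1}}\ \ge\ S\log\Gamma-O(n\log n),$$
where
$$S=\sum_{\text{ordinary blocks}}\min\{1,4^g/U\}+\#\{\text{direct blocks with }v\ge U\}.$$

The blocks that end with $1/E_z\ge4U$ together increase $\log(1/E)$ by at least $n-\log U-O(1)=2\log\Gamma-O(1)$. The first block is not among them, because $n\ge n_0$. By (21), this increase is $O(S)$. Now (18) gives $(\log\Gamma)^2\lesssim n\log n+L_N$, as required. ∎

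We can now prove the main result. Call $x^0$ *regular* if there is a constant $M$ such that, for all sufficiently large $k$,
$$\frac{e^{-M\sqrt{\log k\,\log\log k}}}{k^2}\ \le\ \min_{j\le k}\|x^j\|\ \le\ \frac{M\log^4k}{k^2}, \tag{22}$$
and if, in addition, $\sup_{j\ge k}\|x^j\|=k^{-1+o(1)}$ and $\sum_k\|x^{k+1}-x^k\|<\infty$.

**Theorem 4.1.** *Apply Algorithm A2 to (2).*

**(i)** *For $0<\zeta<\pi/8$, let $\Omega_\zeta$ be the set of points whose direction makes an angle greater than $\zeta$ with both axes and both diagonals. There is $\mu_0<1$ such that, for every $\mu\in(\mu_0,1)$, almost every point of $\Omega_\zeta$ is regular, while the slow points are dense in $\Omega_\zeta$.*

**(ii)** *Suppose that $1/\mu$ is not a power of $2$. Among the directions within angle $\tau$ of the second axis, those that are not regular have measure $O(\tau^2)$ as $\tau\to0$.*

*Proof.* **Step 1: a first bound on the level.** Let $N$ be large. Lemma 4.5 and (19) give $n\le2\log N+O(\sigma^{1/4}n+\sqrt{n\log n})$. For small $\sigma$ and large $n_0$, it follows that
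$$E_N\ge N^{-2.1}. \tag{23}$$
Suppose that $\lfloor N/2\rfloor$ is also large. For $N/2\le k<N$ we have $\rho_k\gtrsim r_N/E_{\lfloor N/2\rfloor}$. Summing and using (19), we obtain $r_N\lesssim N^{-3}\log^6N$. Hence
$$\rho_N\le N^{-0.8}. \tag{24}$$

**Step 2: $L_N$ is bounded for almost every $t$.** Put $m=\lfloor0.7\log_2N\rfloor$ and $Q=\lceil N^{0.4}\rceil$. Consider the itineraries $w_N$ that have at most $\log^2N$ direct steps and contain $Q$ disjoint occurrences of some string of length $m$. For all sufficiently large $N$, their number is at most
$$e^{O(\log^3N)}\,2^m\binom NQ2^{N-mQ}\le2^Ne^{-Q}.$$
Spread mass $N^{-2}$ evenly over them, for each $N$. By (18), (19) and (23), almost every $t$ has such an itinerary for only finitely many $N$.

By (24), all late records satisfy $r_k=\varepsilon|y_1^k|$. Consider a record in $[N/2,N-m]$ at which $m$ consecutive sliding steps begin. By (12) and Lemma 4.3(i), the corresponding string has value $\psi_*+O(2^{-m})$, so it is one of $O(1)$ strings. Only $O(\log^2N)$ records in $[N/2,N]$ are not of this kind. If that interval contained $\sqrt N$ records, some string would therefore have $Q$ disjoint occurrences. Thus it eventually contains fewer than $\sqrt N$ records, and
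$$\sum_{j\text{ a record}}j^{-0.8}<\infty.$$
Together with (24), this gives $\sum_k\ell_k<\infty$.

**Step 3: regularity.** Lemmas 2.1(ii), 4.4 and 4.5 now give (22) for almost every $t\in I$. The trajectory has finite length, because
$$\sum_{N\le k<2N}\|x^{k+1}-x^k\|\le\sqrt{NE_N}=N^{-1/2+o(1)}.$$
Also $\sup_{j\ge N}R_j\lesssim\sqrt{E_N}=N^{-1+o(1)}$.

For the reverse bound, note that $[N,2N)$ contains an interval of sliding steps of length $\gtrsim N/\log N$. By (20), applied at time $2N$, this interval contains a constant string whose length $m$ satisfies $2^m\asymp N/\log^4N$. Lemma 4.3(ii) then gives an index $j\ge N$ with $R_j\gtrsim2^mE_{2N}=N^{-1+o(1)}$.

In (A) the levels (3) and (8) agree. For small $\varepsilon$, two intervals $I$ cover $\Omega_\zeta$ up to symmetry. This proves the first claim of (i).

**Step 4: density of slow points in (A).** By Lemma 4.3(i), for small $\sigma$ there are two strings of a fixed length $m$ with the following property. When read from time $k$ along sliding steps, the first forces $|\psi_k|\le a$ and the second forces $|\psi_k|\ge\pi/3$.

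Suppose that an open interval $J\subset I$ contains no slow parameter. By Lemma 3.1, for each $k\ge k_0$ one of these strings is never read in this way for $t\in J$. Dividing time into windows of length $m$, we see that the itineraries from $J$ with at most $\log^2N$ direct steps number at most $2^Ne^{-cN}$, for some $c>0$ and all sufficiently large $N$. Spreading mass $N^{-2}$ over them contradicts (18) for almost every $t\in J$. This completes (i).

**Step 5: return to the original levels in (B).** Keep $I$ fixed and let $\tau_1\to0$. Since $B$ is integrable, $B(t)\le\tau_1^{-2}$ outside a set of measure $O(\tau_1^2)$. Take $t\in[\pi/2-\tau_1,\pi/2)$ outside that set, and suppose that (3) and (8) first differ at time $k$. Then
$$r_k=\sigma R_k<\varepsilon|y_1^0|\lesssim\tau_1.$$
Hence $E_k\lesssim\tau_1/\sigma$, and $k$ is large for $t$. By (23), $k\ge E_k^{-1/2.1}$. Lemma 2.1(iv) then gives $n(\lfloor k/2\rfloor)\ge\frac13\log(1/\tau_1)$, so $\lfloor k/2\rfloor$ is also large. Now (24) yields $\rho_k\le k^{-0.8}<\sigma$, whereas $\rho_k=\sigma R_k/h_k\ge\sigma$.

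This contradiction shows that the two iterations coincide for all such $t$. Since $t$ is a smooth coordinate on the directions of $x^0$, Step 3 proves (ii). ∎

## 5 Final Remarks

On the problems covered by Theorem 4.1, forcing strong convergence turns a linear rate into a polynomial one, however close to $1$ the condition number is. The typical exponent is nevertheless twice the worst-case exponent. The current iterate can also be far worse than the best one, since its error fluctuates between $k^{-2+o(1)}$ and $k^{-1+o(1)}$.

The results apply in any Hilbert space to a convex quadratic with stepsize $1/L$, when the initial error has nonzero components in exactly two eigenspaces of the Hessian, with eigenvalues $L$ and $\mu L$. The iterates then remain in a plane.

We have not determined the typical rate for other stepsizes, for three or more active eigenvalues, or for the directions and condition numbers omitted from Theorem 4.1. The powers of two are excluded only because the product in Lemma 4.1 vanishes there. We do not know whether the method behaves differently for them.
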